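# Solvability on All Horizons for Discrete-time Stochastic Linear-Quadratic Optimal Control: Classification and Undecidability

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper asks for which indefinite weights a time-invariant, homogeneous, discrete-time stochastic linear-quadratic (LQ) problem is solvable on every finite horizon. For a reachable system without noise, the answer is a linear matrix inequality (LMI). Firstly, for mean-square stable systems, the perturbation method is shown to give an approximate answer: convexity on one horizon $N$ implies closed-loop solvability on every horizon once the control weight is raised by $O(N^{-2})$. Secondly, the exact question is studied for weights that depend affinely on $d$ real parameters, all coefficients being rational. A nonempty closed set containing no line is the solvability region of such a family if and only if it is convex and effectively closed, that is, an algorithm can enumerate its complement. For each $d$, a single system with one scalar multiplicative noise realizes all these sets through its terminal weight alone. It can be chosen either mean-square stable with zero running cost, or with running cost $|x|^2+|u|^2$. Consequently, open-loop and closed-loop solvability on all horizons are undecidable for a fixed system, and in general have no LMI criterion. Finally, a four-dimensional example with a transcendental solvability threshold is given.

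## I. Introduction

LQ control goes back to Kalman [1], and its stochastic version to Wonham [2]. Chen, Li and Zhou [3] found that multiplicative noise can make the problem well posed even for a negative control weight. Since then, a basic question has been which indefinite weights give a solvable problem. In discrete time, the model is

$$x_{t+1}=Ax_t+Bu_t+(Cx_t+Du_t)w_t,\tag{1}$$

$$J_N(x_0,u)=\mathbb E\Big(\sum_{t=0}^{N-1}l(x_t,u_t)+x_N'Hx_N\Big),\qquad l(x,u)=x'Qx+2u'Sx+u'Ru.\tag{2}$$

Its generalized Riccati equation, indexed by the number $k$ of remaining steps, is

$$\begin{aligned}
P_{k+1}&=Q+A'P_kA+C'P_kC-\hat S_k'\hat R_k^{\dagger}\hat S_k,\qquad P_0=H,\\
\hat R_k&=R+B'P_kB+D'P_kD,\qquad \hat S_k=S+B'P_kA+D'P_kC.
\end{aligned}\tag{3}$$

Ait Rami, Chen and Zhou [4] characterized solvability through (3), and Ni et al. [5] treated a fixed initial pair. In continuous time, Sun, Li and Yong [6] separated open-loop from closed-loop solvability and studied the former by replacing $R$ with $R+\varepsilon I$. This perturbation method led to the weak closed-loop strategies of [7], and it has recently been developed for degenerate problems with random coefficients [8]. Sun, Wu and Li [9] brought the method to discrete time, with the aim of deciding solvability and finding a feedback when (3) degenerates.

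Each of these criteria concerns one prescribed horizon. For a time-invariant system, one wants a condition on the coefficients that covers all horizons at once. Without noise there is such a condition, due to Willems [10]. If $(A,B)$ is reachable, the problem is solvable on every horizon if and only if some symmetric matrix $\Pi$ satisfies the LMI

$$\Pi\le H,\qquad l(x,u)+\mathbb E[x_+'\Pi x_+]-x'\Pi x\ge0\quad\text{for all }(x,u),\tag{4}$$

where $x_+$ is the state that follows $(x,u)$. With noise, LMIs and algebraic Riccati equations still govern the stabilizing infinite-horizon problem [11], [12] and the bounded real lemma [13]. Condition (4) also remains sufficient, but it is no longer necessary.

**Example 1.** Let $l=0$, $H=\operatorname{diag}(2,-1)$ and

$$x^1_{t+1}=u_t+w_tx^2_t,\qquad x^2_{t+1}=x^1_t+w_tu_t .$$

The states reachable from $0$ span $\mathbb R^2$. The solution of (3) alternates between $\operatorname{diag}(2,-1)$ and $\operatorname{diag}(-1,2)$, and $\hat R_k=1$. So the problem is uniquely solvable on every horizon.

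Now test (4) at $(x^1,x^2,u)=(0,0,1)$ and $(1,0,0)$. This gives $\Pi_{11}+\Pi_{22}\ge0$ and $\Pi_{22}\ge\Pi_{11}$. Hence $\Pi_{22}\ge0$, which contradicts $\Pi\le H$.

The example raises the question of what replaces (4). We answer it by determining which sets of weights can be solvability regions.

Firstly, for mean-square stable systems, a single finite horizon settles the question up to a perturbation $\varepsilon=O(N^{-2})$ (Theorem 2).

Secondly, let the weights depend affinely on $\lambda\in\mathbb R^d$, with rational coefficients. The set of $\lambda$ that are solvable on all horizons is convex, and its closure is effectively closed. The main result, Theorem 3, says that among closed sets containing no line there is no other restriction. It also classifies all nonempty sets of parameters on which the cost is convex for every horizon. For each $d$, one fixed system with $D=0$ realizes all these sets.

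Finally, it follows that solvability on all horizons is undecidable, that a solvability threshold can be a noncomputable number, and that no LMI of any size can replace (4) in general (Corollary 1). These conclusions do not rely on the pseudoinverse in (3), since $\hat R_k>0$ for all $k$ in the solvable instances that we construct.

Undecidability is known for stability of switched linear systems [14], where it comes from the free choice of a matrix product. In (3) a single rational map is iterated. In Example 1 the sequence $\hat R_k$ obeys a linear recurrence, and that mechanism leads only to the positivity problem for linear recurrences, whose decidability is a long-standing question [15]. Our construction uses the minimization over the control to multiply numbers, and uses the noise to read a number twice. For finite Markov decision processes, value iteration was made to execute programs in [16]. To run a counter machine by a rational map, we use the idea of Moosbrugger [17] of storing counters as exponents of a base that is squared at every step. The form of Theorem 3 follows the description of entropies of multidimensional shifts by Hochman and Meyerovitch [18].

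Section II formulates the problem and recalls the Riccati criterion. Section III treats the perturbation method. Section IV proves the classification, and Section V gives a numerical example.

*Notations:* $M'$ and $M^\dagger$ are the transpose and the Moore–Penrose inverse of $M$. We write $M>0$ ($M\ge0$) for a positive definite (semidefinite) matrix, and identify symmetric matrices with quadratic forms. $\mathbb Z_+$ is the set of nonnegative integers. A set is computably enumerable (c.e.) if an algorithm lists its elements. For a nonempty closed convex set $\mathcal K$, $\operatorname{ri}\mathcal K$ is its relative interior, and its lineality space is $\{v:\mathcal K+\mathbb Rv=\mathcal K\}$.

## II. Problem Formulation

In (1)–(2), $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $Q,R,H$ are symmetric with no sign restriction. The scalars $w_t$ are independent and identically distributed, with mean $0$ and variance $1$. A control $u_t$ is a square-integrable function of $w_0,\dots,w_{t-1}$. Put $\|u_t\|^2=\mathbb E|u_t|^2$ and $\|u\|^2=\sum_t\|u_t\|^2$.

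*Problem (SLQ).* For a horizon $N$ and $x_0\in\mathbb R^n$, find a control that attains $V_N(x_0)=\inf_uJ_N(x_0,u)$.

**Definition 1.** On the horizon $N$, Problem (SLQ) is

- *convex* if $J_N(0,u)\ge0$ for all $u$;
- *finite* if $V_N(x_0)>-\infty$ for all $x_0$;
- *open-loop solvable* if $V_N(x_0)$ is attained for all $x_0$;
- *closed-loop solvable* if one deterministic linear state feedback attains $V_N(x_0)$ for all $x_0$.

Each property implies the one before it. Equation (3) is called *regular at step $k$* if

$$\hat R_k\ge0,\qquad \operatorname{Range}\hat S_k\subseteq\operatorname{Range}\hat R_k .$$

It is *strongly regular* if $\hat R_k>0$ for all $k$. It *breaks down at $k_0$* if it is regular at all $k<k_0$ and $\hat R_{k_0}$ has a negative eigenvalue.

The next result is essentially that of [4]. Its short proof is included.

**Theorem 1.** The following are equivalent:

(i) Problem (SLQ) is finite on all horizons $\le N$;

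(ii) it is open-loop solvable on all horizons $\le N$;

(iii) it is closed-loop solvable on all horizons $\le N$;

(iv) equation (3) is regular at all $k<N$.

If (3) is strongly regular, the optimal control is unique on every horizon. If (3) breaks down at $k_0$, then for every $N>k_0$ the problem is not convex and $V_N\equiv-\infty$.

*Proof:* Suppose that (3) is regular at all $k<h$, and put $K_k=-\hat R_k^\dagger\hat S_k$. Completing squares gives

$$J_h(x_0,u)=x_0'P_hx_0+\sum_{t=0}^{h-1}\mathbb E\,(u_t-K_{h-1-t}x_t)'\hat R_{h-1-t}(u_t-K_{h-1-t}x_t).$$

This proves (iv)⇒(iii)⇒(ii)⇒(i), and also the uniqueness.

Applied from time $1$, the same identity shows that the minimum of $J_{h+1}(x_0,u)$ over $u_1,\dots,u_h$ is

$$x_0'(Q+A'P_hA+C'P_hC)x_0+2u_0'\hat S_hx_0+u_0'\hat R_hu_0 .$$

This is bounded below in $u_0$ for every $x_0$ only if (3) is regular at step $h$. So (i)⇒(iv) by induction.

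If (3) breaks down at $h$, the same expression gives a control with $J_{h+1}(0,u)<0$. Delaying this control gives $J_N(0,u)<0$ for every $N>h$. Then $J_N(x_0,\tau u)\to-\infty$ as $\tau\to\infty$. ∎

**Remark 1.** By Theorem 1, the phrase *solvable on all horizons* has the same meaning for the open-loop notion, the closed-loop notion, and any weak closed-loop notion between them. The two examples of [9] that are presented as open-loop but not closed-loop solvable do not conflict with this. In both, the cost depends on $u_1$ only through $2\mathbb E(x_1u_1)$, so it is unbounded below. No result of [9] is used here.

**Remark 2.** Condition (iv) does not involve the law of $w_t$. Convexity on all horizons $\le N$ does not depend on this law either, because it holds exactly when the problem with $R+\varepsilon I$ is solvable on those horizons for every $\varepsilon>0$.

When studying these properties, we may therefore take $w_t=\pm1$. A control is then a vector in $\mathbb R^{m(2^N-1)}$, and

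$$J_N(x_0,u)=u'\mathsf G_Nu+2u'\mathsf L_Nx_0+J_N(x_0,0),\tag{5}$$

where $\mathsf G_N$ and $\mathsf L_N$ are linear in $(Q,S,R,H)$. Convexity means $\mathsf G_N\ge0$. Solvability means that, in addition, $\ker\mathsf G_N\subseteq\ker\mathsf L_N'$.

**Definition 2.** A *rational family* consists of rational matrices $A,B,C,D$ and of weights $(Q,S,R,H)(\lambda)$ that are affine in $\lambda\in\mathbb R^d$ with rational coefficients. Its *solvability region* $\mathcal S$ is the set of $\lambda$ for which Problem (SLQ) is solvable on all horizons. Its *convexity region* $\mathcal C$ is the set of $\lambda$ for which the problem is convex on all horizons.

**Remark 3.** If $C=D=0$ and $(A,B)$ is reachable, both regions are described by (4), and so they are semialgebraic. We recall the argument of [10]. Summing (4) gives $J_N(x_0,u)\ge x_0'\Pi x_0$, so the problem is finite.

Conversely, assume convexity on all horizons. For $N\ge n$, let $W_N(x)$ be the infimum of the running cost over paths from $0$ to $x$ in $N$ steps. These quadratic forms decrease with $N$ and satisfy

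$$W_N(x)\ge-x'Hx,\qquad W_{N+1}(Ax+Bu)\le W_N(x)+l(x,u).$$

Hence $\Pi=-\lim_N W_N$ satisfies (4).

With noise, semialgebraic sets must be replaced by the following class.

**Definition 3.** A set $\mathcal K\subseteq\mathbb R^d$ is *effectively closed* if its complement is the union of a c.e. family of open rational boxes.

**Lemma 1.** Let $\mathcal K$ be effectively closed. There is an algorithm which, given a compact semialgebraic set $E$ defined over $\mathbb Q$, halts if and only if $E\cap\mathcal K=\emptyset$.

*Proof:* By compactness, $E\cap\mathcal K=\emptyset$ if and only if finitely many of the enumerated boxes cover $E$. For each finite list of boxes, this is decidable by Tarski's theorem. ∎

## III. Solvability on All Horizons by Perturbation Method

Let Problem (SLQ)$_\varepsilon$ be Problem (SLQ) with $R$ replaced by $R+\varepsilon I$. The least real $\varepsilon$ that makes it convex on the horizon $N$ is

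$$\varepsilon_N=-\inf\{J_N(0,u):\|u\|=1\}.$$

Since controls can be delayed, $\varepsilon_N$ is nondecreasing in $N$. Put $\varepsilon_\infty=\sup_N\varepsilon_N$.

**Theorem 2.** Suppose that (1) is mean-square stable, so that $\mathbb E|x_k|^2\le\kappa^2\rho^{2k}|x_0|^2$ for $u=0$, with $0<\rho<1$. Then there is a constant $c$, explicit in $\kappa$, $\rho$ and the norms of the data, such that

$$0\le\varepsilon_\infty-\varepsilon_{2L}\le c/L^2,\qquad L\ge1 .$$

In particular, if Problem (SLQ) is convex on the horizon $2L$, then Problem (SLQ)$_\varepsilon$ is closed-loop solvable on all horizons for every $\varepsilon>c/L^2$. For rational data, $\varepsilon_\infty$ can be computed to any prescribed accuracy.

*Proof:* We use the IMS localization argument [19]. Let $\gamma$ bound the norms of $H$ and of the matrix of $l$. Put

$$\kappa_1=1+\frac{\kappa(|B|+|D|)}{\rho},\qquad c_1=\frac{\gamma\kappa_1^2}{1-\rho^2},\qquad c_2=\sum_{k\ge1}k^2\rho^k .$$

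If $x_0=0$ and only $u_t$ is nonzero, then $(x_i,u_i)$ vanishes for $i<t$, and its norm is at most $\kappa_1\rho^{i-t}\|u_t\|$ for $i\ge t$. By superposition, $J_N(0,u)=\sum_{s,t}\beta_{st}(u_s,u_t)$, where the bilinear forms $\beta_{st}$ satisfy

$$|\beta_{st}(u_s,u_t)|\le c_1\rho^{|s-t|}\|u_s\|\,\|u_t\| .$$

Let $\chi(i)=\sqrt{2/(L+1)}\,\sin\frac{\pi(i+1)}{L+1}$ for $0\le i<L$, and $\chi(i)=0$ for the other integers $i$. Then $\sum_i\chi(i)^2=1$ and $\sum_i(\chi(i+1)-\chi(i))^2\le\pi^2/L^2$. Hence

$$0\le1-\sum_{j}\chi(s-j)\chi(t-j)=\frac12\sum_j\big(\chi(s-j)-\chi(t-j)\big)^2\le\frac{\pi^2(s-t)^2}{2L^2}.$$

The localized controls $u^{(j)}_t=\chi(t-j)u_t$, $j\in\mathbb Z$, therefore satisfy $\sum_j\|u^{(j)}\|^2=\|u\|^2$ and

$$\Big|J_N(0,u)-\sum_jJ_N(0,u^{(j)})\Big|\le\frac{\pi^2c_1c_2}{L^2}\|u\|^2 .\tag{6}$$

Fix $v=u^{(j)}\neq0$. It vanishes outside $[j_0,j_0+L)$, where $j_0=\max(j,0)$. Put $N_1=\min(N,j_0+2L)$. Conditioning on $w_0,\dots,w_{j_0-1}$ and shifting time gives

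$$J_{N_1}(0,v)\ge-\varepsilon_{2L}\|v\|^2 .$$

If $N_1<N$, then for $i\ge N_1$ the Cauchy–Schwarz inequality gives $\gamma\|x_i\|^2\le c_1\rho^{2(i-N_1+L)}\|v\|^2$. Since $L^2\rho^{2L}\le c_2$, it follows that

$$|J_N(0,v)-J_{N_1}(0,v)|\le2\gamma\sum_{i\ge N_1}\|x_i\|^2\le\frac{2c_1c_2}{(1-\rho^2)L^2}\|v\|^2 .$$

Summing over $j$ and using (6) proves the estimate, with $c=c_1c_2\big(\pi^2+2/(1-\rho^2)\big)$.

For $\varepsilon>\varepsilon_\infty$, the perturbed cost is uniformly convex on every horizon, so Theorem 1 gives closed-loop solvability.

For rational data, $\varepsilon_{2L}$ is computable by Remark 2. Valid constants $\kappa,\rho$ can be read from the solution of $Y-A'YA-C'YC=I$. So $\varepsilon_\infty$ is computable. ∎

**Remark 4.** The order $L^{-2}$ cannot be improved. For $x_{t+1}=u_t$, $l=2xu$ and $H=0$, one has $\varepsilon_N=2\cos\frac{\pi}{N+1}$.

## IV. Solvability Regions of Problem (SLQ)

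Theorem 2 approximates $\varepsilon_\infty$, but it does not decide whether $\varepsilon_\infty\le0$. This section treats the unperturbed problem. We begin with the restrictions that every region obeys.

**Lemma 2.** For every rational family, the convexity region $\mathcal C$ and the closure of the solvability region $\mathcal S$ are convex and effectively closed. If $\mathcal C\ne\emptyset$, its lineality space is spanned by rational vectors.

*Proof:* By (5), $\mathcal C$ is defined by the affine inequalities $u'\mathsf G_N(\lambda)u\ge0$, where $N\ge1$ and $u$ is rational. This is a computable list, so $\mathcal C$ is convex and effectively closed. If $\mathcal C\neq\emptyset$, a vector lies in its lineality space exactly when the linear part of every $\mathsf G_N$ vanishes on it. These are rational linear equations.

For $\mathcal S$, we may assume $\mathcal S\neq\emptyset$. Among the convex, effectively closed sets $\mathcal G$ with $\mathcal S\subseteq\mathcal G\subseteq\mathcal C$, choose one of least dimension. It suffices to prove $\operatorname{ri}\mathcal G\subseteq\mathcal S$, since then $\overline{\mathcal S}=\mathcal G$.

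Suppose that $\lambda^*\in\operatorname{ri}\mathcal G\setminus\mathcal S$. Then $\ker\mathsf G_N(\lambda^*)\not\subseteq\ker\mathsf L_N(\lambda^*)'$ for some $N$. Permute the coordinates so that the leading principal block $\mathsf G_{11}$ of $\mathsf G_N$, of size $\operatorname{rank}\mathsf G_N(\lambda^*)$, is invertible at $\lambda^*$. It stays invertible on a closed rational box $\mathcal B\ni\lambda^*$. On $\mathcal B$, put

$$Z(\lambda)=\begin{pmatrix}-\mathsf G_{11}(\lambda)^{-1}\mathsf G_{12}(\lambda)\\ I\end{pmatrix},\qquad Z^*=Z(\lambda^*).$$

The columns of $Z^*$ span $\ker\mathsf G_N(\lambda^*)$.

For each column $z$ of $Z^*$, the affine function $z'\mathsf G_N(\cdot)z$ is nonnegative on $\mathcal G$ and vanishes at a relative interior point. So it vanishes on $\mathcal G$. As $\mathsf G_N\ge0$ on $\mathcal G$, we get $\mathsf G_N(\lambda)Z^*=0$ there. Hence $Z(\lambda)=Z^*$ on the nonempty set $\mathcal B\cap\mathcal G$.

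It follows that $Z^*$ is computable. Indeed, given a rational $\delta>0$, use Lemma 1 to search in parallel for a rational matrix $\tilde Z$ such that $\{\lambda\in\mathcal B:|Z(\lambda)-\tilde Z|\ge\delta\}$ misses $\mathcal G$. The search succeeds, and then $|Z^*-\tilde Z|<\delta$.

Affine equations with computable coefficients define an effectively closed set. Therefore

$$\mathcal G_1=\{\lambda\in\mathcal G:\mathsf L_N(\lambda)'Z^*=0\}$$

is convex and effectively closed. It contains $\mathcal S$, by Remark 2. It is the intersection of $\mathcal G$ with an affine subspace that misses $\lambda^*$, so its dimension is smaller than that of $\mathcal G$. This is a contradiction. ∎

The converse takes four steps. We describe a convex set by a list of integer inequalities, print the list with a rational map, run that map inside (3), and test the printed inequalities through $\hat R_k$.

Put $e=2d+2$ and

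$$(\mu_1,\dots,\mu_e)(\lambda)=(1,-1,\lambda_1,-\lambda_1,\dots,\lambda_d,-\lambda_d).$$

Every affine function of $\lambda$ has the form $\sum_i\mu_i(\lambda)s_i^2$ with $s_i\ge0$. Given a rational affine function $\psi$ and $g\in\mathbb Z_+^e$, write

$$\phi_g(\lambda)=\sum_{i=1}^e\mu_i(\lambda)g_i^2-2\psi(\lambda)\sum_{i=1}^eg_i .$$

For $\mathcal V\subseteq\mathbb Z_+^e$, we say that the pair $(\psi,\mathcal V)$

- *accepts* $\lambda$ if $\psi(\lambda)\ge\max_i|\mu_i(\lambda)|$ and $\phi_g(\lambda)\ge0$ for all $g\in\mathcal V$;
- *rejects* $\lambda$ if there is $s\in[0,\infty)^e$ with $\sum_i\mu_i(\lambda)s_i^2<0$ such that $\lfloor\tau s\rfloor\in\mathcal V$ for all large $\tau$.

**Lemma 3.** Let $\mathcal K\subseteq\mathbb R^d$ be nonempty, convex and effectively closed, and suppose that it contains no line. Then some pair $(\psi,\mathcal V)$, with $\mathcal V$ c.e., accepts every $\lambda\in\mathcal K$ and rejects every $\lambda\notin\mathcal K$.

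*Proof:* The closed cone generated by $\{1\}\times\mathcal K$ is pointed, so its dual cone has a rational interior point. A multiple of this point gives a rational affine function $\psi$ with

$$\psi(\lambda)\ge\max(1,|\lambda|_\infty)=\max_i|\mu_i(\lambda)|\qquad\text{on }\mathcal K .$$

Fix an integer $b_0$ such that $\mathcal B=[-b_0,b_0]^d$ contains a point $\lambda^0$ of $\mathcal K$. Let $\mathcal V$ consist of those $g$ for which, for some integer $b>b_0$,

$$\phi_g>0\ \text{ on }\mathcal K\cap\{|\lambda|_\infty\le b\},\qquad \phi_g>\max_{\mathcal B}\phi_g\ \text{ on }\mathcal K\cap\{|\lambda|_\infty=b\}.$$

By Lemma 1, $\mathcal V$ is c.e.

Let $g\in\mathcal V$, and let $\lambda\in\mathcal K$ with $|\lambda|_\infty>b$. The segment from $\lambda^0$ to $\lambda$ lies in $\mathcal K$ and crosses $\{|\cdot|_\infty=b\}$. So the affine function $\phi_g$ increases along it, and $\phi_g(\lambda)>\phi_g(\lambda^0)>0$. Thus $\phi_g>0$ on all of $\mathcal K$, and every point of $\mathcal K$ is accepted.

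Note also that $g\in\mathcal V$ whenever $\phi_g\ge\psi$ on $\mathcal K$, as one sees by taking $b$ large.

Now let $\lambda\notin\mathcal K$. Add to $\psi$ a large multiple of an affine function that is nonnegative on $\mathcal K$ and negative at $\lambda$. This gives an affine function $\sum_i\mu_is_i^2$ that is at least $\psi$ on $\mathcal K$ and negative at $\lambda$. For $g=\lfloor\tau s\rfloor$ we have $|g_i^2-\tau^2s_i^2|\le2\tau s_i$. Hence, on $\mathcal K$,

$$\phi_g\ge\Big(\tau^2-4\tau\sum_is_i\Big)\psi\ge\psi$$

for all large $\tau$. So $\lambda$ is rejected. ∎

The next lemma uses the encoding of [17]. We need numerical outputs as well as a halting signal, so a full proof is given.

**Lemma 4.** For each $e$ there is a map $\Phi=(f_1/f_0,\dots,f_\nu/f_0)$, with integer polynomials $f_i$ in $\nu$ variables that include $a_0,\dots,a_e$, having the following property. From a program that enumerates $\mathcal V\subseteq\mathbb Z_+^e$, one can compute a rational point whose orbit under $\Phi$ avoids the zeros of $f_0$ and satisfies, at every step $j\ge0$,

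$$a_0(j)=2e,\qquad|a_i(j)|\le j+1,\qquad|a_i(j)-g_i(j)|\le1\quad(1\le i\le e).\tag{7}$$

Here $g(j)\in\mathcal V\cup\{0\}$, and every element of $\mathcal V$ equals some $g(j)$.

*Proof:* A counter machine has finitely many states $q$ and finitely many counters $c_i\in\mathbb Z_+$. Let $z_i=1$ if $c_i>0$, and $z_i=0$ otherwise. The pair $\sigma=(q,z)$ determines the next state $q(\sigma)$ and the increments $\Delta_i(\sigma)\in\{-1,0,1\}$. A zero counter is never decreased.

Counter machines compute all partial recursive functions [20]. So there is one machine, with a distinguished state "print", that behaves as follows. Started with a code of the program in an input counter and zero in all other counters, it runs forever, and the values of $(c_1,\dots,c_e)$ at its visits to the print state are exactly the elements of $\mathcal V$. Let $g(j)=(c_1,\dots,c_e)$ if the state at step $j$ is the print state, and $g(j)=0$ otherwise. These $e$ counters start at zero, so they are at most $j$ at step $j$.

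Introduce variables $M$, $\pi_q$ for each state, $X_i$ for each counter, and $Y_i$ for $i\le e$. Write $X^z=\prod_iX_i^{z_i}$ and

$$W=\sum_{(q,z)}(\pi_qX^z)^{20},\qquad\omega_{(q,z)}=(\pi_qX^z)^{20}/W .$$

Define $\Phi$ by

$$\begin{aligned}
M^+&=M^2,& \pi_q^+&=\sum_{\sigma:\,q(\sigma)=q}\omega_\sigma,& X_i^+&=X_i^2\sum_\sigma\omega_\sigma M^{4\Delta_i(\sigma)},\\
a_0^+&=a_0,& Y_i^+&=Y_i+\sum_\sigma\omega_\sigma\Delta_i(\sigma),& a_i^+&=\pi^+_{\rm print}Y_i^+\quad(1\le i\le e).
\end{aligned}$$

A common denominator is $f_0=M^4W^2$.

Initially, $M=M_0$ is an integer that is at least $8$ and at least the number of pairs $\sigma$. The vector $\pi$ is the indicator of the initial state, $X_i=M_0^{2c_i-1}$, $a_0=2e$, and $Y_i=a_i=0$ for $i\ge1$. Put $M_j=M_0^{2^j}$ and $E_j=\sum_{h<j}M_h^{-1}\le1/4$.

We claim that at step $j$, when the machine has state $q^*$ and counters $c_i$, the vector $\pi$ is a probability vector, each $X_i$ is positive, and

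$$\pi_{q^*}\ge1-M_j^{-1},\qquad|\log_{M_j}X_i-(2c_i-1)|\le E_j,\qquad|Y_i-c_i|\le E_j .\tag{8}$$

This holds for $j=0$. Assume it for $j$, write $M=M_j$, and let $\sigma^*=(q^*,z^*)$ be the true pair. Then $W>0$.

If $q\ne q^*$, then $\pi_q/\pi_{q^*}\le1/(M-1)\le M^{-1/2}$. If $z_i\ne z_i^*$, then $X_i^{z_i-z_i^*}\le M^{-3/4}$. Therefore $\omega_\sigma\le M^{-10}$ for each $\sigma\ne\sigma^*$, and

$$1-\omega_{\sigma^*}\le M^{-9}.$$

This gives the first inequality of (8) at step $j+1$. It also gives the third, because the error in $Y_i$ grows by at most $2M^{-9}\le M^{-1}$.

For the second inequality, note that $\sum_\sigma\omega_\sigma M^{4\Delta_i(\sigma)}=M^{4\Delta_i(\sigma^*)}(1+\vartheta)$ with $|\vartheta|\le M^{-9}M^8=M^{-1}$. Hence

$$\log_{M^2}X_i^+=\log_MX_i+2\Delta_i(\sigma^*)+\frac{\ln(1+\vartheta)}{2\ln M},$$

and the last term has modulus at most $M^{-1}$. This proves the claim.

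Finally, $|a_i|\le|Y_i|\le j+1/4$. By (8), $|a_i-g_i(j)|\le\frac14+(j+\frac14)/M_j\le1$, whether or not $q^*$ is the print state. ∎

We now build systems whose Riccati equation computes. Until the proof of Theorem 3, the running cost is zero.

A *network* is a finite set of nodes. Node $i$ has a state $x^i$ and a control $u^i$, either of which may be absent. It also has a list of *calls* $(j,T)$, where $T$ is a rational linear map from $(x^i,u^i)$ to the state space of node $j$. Each node may be called at most twice in total. If node $j$ is called by $i$ through $T$ and by $\tilde i$ through $\tilde T$, set

$$x^j_{t+1}=T(x^i_t,u^i_t)+w_t\,\tilde T(x^{\tilde i}_t,u^{\tilde i}_t),$$

omitting the terms of absent calls. This defines a system of the form (1).

Every quadratic form $p$ satisfies $\mathbb E\,p(y+w_t\tilde y)=p(y)+p(\tilde y)$. So, if $x'P_kx=\sum_jp_j(x^j)$ is block diagonal, then

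$$\mathbb E[x_+'P_kx_+]=\sum_iF_i(x^i,u^i),\qquad F_i=\sum_{\text{calls }(j,T)\text{ of }i}p_j\circ T .\tag{9}$$

Thus $\hat R_k$ is block diagonal, with blocks $F_i(0,\cdot)$. Suppose that these blocks are positive definite at all nodes that have a state. Then $\operatorname{Range}\hat S_k\subseteq\operatorname{Range}\hat R_k$, and $P_{k+1}$ is block diagonal with blocks $\min_{u^i}F_i(\cdot,u^i)$.

A number $a$ will be stored in the kernel of a form in two variables,

$$[a,r](\xi,\eta)=(\eta-a\xi)^2/r,\qquad r>0 .$$

**Lemma 5.** Let $\Phi=(f_1/f_0,\dots,f_\nu/f_0)$, with integer polynomials $f_i$ in $\nu$ variables. There are a network, an integer $\delta\ge1$, and nodes $o_1,\dots,o_\nu$, each called at most once, with the following property.

Let $y(0)$ be a rational point whose orbit $y(j+1)=\Phi(y(j))$ avoids the zeros of $f_0$. From $y(0)$ one can compute a rational block diagonal $P_0$ such that (3) is strongly regular, every $P_k$ is block diagonal, and the block of $P_k$ at $o_i$ is

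$$[\theta_jy_i(j),\,r_{k,i}],\qquad j=\lceil k/\delta\rceil,\quad\theta_j\ne0,\quad0<r_{k,i}\le2^{-k-1}.$$

*Proof:* All nodes have a state $(\xi,\eta)\in\mathbb R^2$, and some have a scalar control $v$. Suppose that the called nodes carry the forms $p=[a,r]$ and $\tilde p=[\tilde a,\tilde r]$. We use three kinds of node.

| Node | $F$ | Next block |
|---|---|---|
| signed copy | $p(\pm2\xi,2\eta)$ | $[\pm a,\ r/4]$ |
| product | $p(2\xi,2v)+\tilde p(2v,2\eta)$ | $[a\tilde a,\ (\tilde a^2r+\tilde r)/4]$ |
| mean | $p(2\xi,2\eta+2v)+\tilde p(2\xi,2\eta-2v)$ | $[(a+\tilde a)/2,\ (r+\tilde r)/16]$ |

The last column follows from the formula

$$\min\{h_1^2/r+h_2^2/\tilde r:\ \alpha h_1+h_2=h\}=h^2/(\alpha^2r+\tilde r).$$

In the last two rows, the coefficient of $v^2$ is positive. If $|a|,|\tilde a|\le1$, the new stored number lies in $[-1,1]$, and the new second parameter is at most $\frac12\max(r,\tilde r)$.

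Homogenize $(f_0,\dots,f_\nu)$ to a polynomial map $G$ on $\mathbb R^{\nu+1}$ of a common positive degree. If $f_0(y)\ne0$, then $G$ sends nonzero multiples of $(1,y)$ to nonzero multiples of $(1,\Phi(y))$.

For a large integer $b$, each component of $G$ is a sum of $2^b$ terms, each of which is zero or $\pm$ a monomial. Zero is the mean of a variable and its negative. So $2^{-b}G$ is computed by a circuit of signed copies, products and means.

Insert binary trees of copies, so that each input is read at most once and each gate at most twice. Then insert chains of copies, so that the circuit has layers $0,\dots,\delta$, each gate reads only the preceding layer, and layer $\delta$ consists of the $\nu+1$ outputs. Identifying layer $\delta$ with the input layer $0$ gives a network. Let $o_0,\dots,o_\nu$ be the nodes of layer $0$.

Choose a rational $\theta_0>0$ with $z(0)=\theta_0(1,y(0))\in[-1,1]^{\nu+1}$, and put $z(j+1)=2^{-b}G(z(j))$. Then $z(j)=\theta_j(1,y(j))$ with $\theta_j\ne0$. Give each node of layers $0,\dots,\delta-1$ the initial block $[a,1/2]$, where $a$ is its value in the circuit on the input $z(0)$.

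By (9) and induction on $k$, layer $h$ stores at step $k$ its circuit values on the input $z(\lceil(k-h)/\delta\rceil)$. All stored numbers stay in $[-1,1]$, so the second parameters are at most $2^{-k-1}$. Taking $h=0$ proves the lemma. ∎

**Lemma 6.** For each $d$ there is a rational system with the following property. From $\psi$ and a program that enumerates $\mathcal V\subseteq\mathbb Z_+^e$, one can compute a rational affine terminal weight $H(\lambda)$ such that, with zero running cost:

(i) if $(\psi,\mathcal V)$ accepts $\lambda$, then (3) is strongly regular;

(ii) if $(\psi,\mathcal V)$ rejects $\lambda$, then (3) breaks down.

*Proof:* Apply Lemma 5 to the map of Lemma 4. Denote by $O_0,\dots,O_e$ the nodes $o_i$ that correspond to the variables $a_0,\dots,a_e$. Add the following nodes.

- For $0\le i\le e$, a *weight node* with a scalar state and no control, which calls itself through the identity.
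- One *test node* with no state and with controls $(\xi,\eta_0,\dots,\eta_e)$. For each $i$, it calls $O_i$ at $(\xi,\eta_i)$ and the $i$th weight node at $\eta_i$.

Every node is still called at most twice, and the system depends only on $d$.

Put $\mu_0=\psi$. On the nodes of Lemma 5, let $H(\lambda)$ be $\psi(\lambda)$ times the matrix $P_0$ of that lemma, for the initial point given by Lemma 4. On the $i$th weight node, let it be $\mu_i(\lambda)$.

Assume first that $\psi=\psi(\lambda)>0$. The blocks of Lemma 5 are then multiplied by $\psi$, and the weight nodes keep their values. By (9), the range condition holds at every step, and all blocks of $\hat R_k$ are positive definite except possibly that of the test node. This block is

$$\mathcal T_k=\sum_{i=0}^e\Big(\frac{\psi}{r_i}(\eta_i-\theta a_i\xi)^2+\mu_i\eta_i^2\Big),$$

where $j=\lceil k/\delta\rceil\le k$, $a_i=a_i(j)$, $\theta=\theta_j\ne0$ and $0<r_i\le2^{-k-1}$.

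(i) Let $\lambda$ be accepted. Then $\psi\ge1$, and $m_i=\mu_i/\psi$ lies in $[-1,1]$. So each $\eta_i^2$ has a positive coefficient, and

$$\min_\eta\mathcal T_k=\psi\,\theta^2\xi^2\sum_{i=0}^e\frac{m_i}{1+r_im_i}\,a_i^2 .$$

We have $m_i/(1+r_im_i)\ge m_i-2r_i\ge m_i-2^{-k}$. Put $g=g(j)$. For $i\ge1$, (7) gives

$$2^{-k}a_i^2\le2^{-k}(k+1)^2\le3,\qquad|a_i^2-g_i^2|\le2g_i+1 .$$

Since $g\in\mathcal V\cup\{0\}$, it follows that

$$\sum_{i=1}^e\frac{m_i}{1+r_im_i}\,a_i^2\ \ge\ \sum_{i=1}^e(m_ig_i^2-2g_i-4)\ =\ \frac{\phi_g(\lambda)}{\psi}-4e\ \ge\ -4e .$$

The term $i=0$ is at least $\frac23(2e)^2>4e$. Hence $\mathcal T_k>0$ for every $k$.

(ii) Let $\lambda$ be rejected, with witness $s$. For large $\tau$, choose $j$ with $g(j)=\lfloor\tau s\rfloor$, and put $k=j\delta$. Then $|a_i-\tau s_i|\le2$ for $i\ge1$. At $\xi=1/\theta$ and $\eta_i=a_i$,

$$\mathcal T_k=\sum_{i=0}^e\mu_ia_i^2=\tau^2\sum_{i=1}^e\mu_is_i^2+O(\tau),$$

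where the implied constant does not depend on $j$. This is negative for large $\tau$. So (3) breaks down at the first $k$ for which $\mathcal T_k$ has a negative eigenvalue.

It remains to treat $\psi(\lambda)\le0$. Take $\eta_2=1$ and all other controls zero. Since $\mu_2=-1$, the form $\hat R_0$ takes the value $2\psi-1<0$. So (3) breaks down at $0$. ∎

The main result can now be proved.

**Theorem 3.** For each $d\ge1$ there are two rational systems of the form (1), both with $D=0$, and with the following running weights:

- $\Sigma_d$ has $Q=0$, $S=0$, $R=0$, and satisfies $A'A+C'C<I$;
- $\tilde\Sigma_d$ has $Q=I$, $S=0$, $R=I$.

For every nonempty closed set $\mathcal K\subseteq\mathbb R^d$, the following are equivalent:

(i) $\mathcal K$ is convex and effectively closed, and its lineality space is spanned by rational vectors;

(ii) $\mathcal K$ is the convexity region of some rational family;

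(iii) for each of $\Sigma_d$ and $\tilde\Sigma_d$, there is a rational affine terminal weight $H(\lambda)$ such that (3) is strongly regular for $\lambda\in\mathcal K$, while for $\lambda\notin\mathcal K$ one has $V_N\equiv-\infty$ for all large $N$.

If $\mathcal K$ contains no line, these conditions are also equivalent to:

(iv) $\mathcal K$ is the solvability region of some rational family.

*Proof:* We first transform the system of Lemma 6 in three steps. Each step preserves strong regularity and breakdown, and keeps the terminal weight computable and rational affine.

*Step 1: removing the control from the noise.* Use the state $(x,z)\in\mathbb R^n\times\mathbb R^{n+m}$, with

$$z_{t+1}=(x_t,u_t),\qquad x_{t+1}=\big([A\ B]+w_t[C\ D]\big)z_t .$$

Put $\Psi(P)=[A\ B]'P[A\ B]+[C\ D]'P[C\ D]$, and take the terminal weight $\operatorname{diag}(H,\Psi(H))$. By induction, the new Riccati solution at step $k$ is $\operatorname{diag}(P_{\lceil k/2\rceil},\Psi(P_{\lfloor k/2\rfloor}))$. The new $\hat R_k$ and $\hat S_k$ are $\hat R_{\lfloor k/2\rfloor}$ and $[\hat S_{\lfloor k/2\rfloor}\ \ 0]$.

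*Step 2: making the system stable.* The running cost is zero. So multiplying all system matrices by $\rho>0$ multiplies $P_k$ by $\rho^{2k}$, and multiplies $\hat R_k$ and $\hat S_k$ by $\rho^{2k+2}$. Choose a rational $\rho$ so small that the resulting matrix $\mathsf M=\begin{pmatrix}A&B\\C&0\end{pmatrix}$ has norm less than $1$. This system is $\Sigma_d$.

*Step 3: making the running cost standard.* For $\Sigma_d$, the matrix $\operatorname{diag}(2I,I)-\mathsf M'\mathsf M$ is rational and positive definite. By the $LDL'$ factorization and the four-square theorem, it equals $\Gamma'\Gamma$ for a rational matrix $\Gamma$ with an even number of rows. Let $U$ be block diagonal with blocks $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, so that $U'U=2I$. Add the state

$$\zeta_{t+1}=\Gamma(x_t,u_t)+w_tU\zeta_t .$$

For $\tilde x=(x,\zeta)$, we obtain

$$\mathbb E|\tilde x_+|^2-|\tilde x|^2=|\tilde x|^2+|u|^2 .$$

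Take the running cost $|\tilde x|^2+|u|^2$ and the terminal weight $\operatorname{diag}(H,0)-I$. By the last identity, the Riccati solution is $\operatorname{diag}(P_k,0)-I$, the matrix $\hat R_k$ is unchanged, and $\hat S_k$ becomes $[\hat S_k\ \ 0]$. This system is $\tilde\Sigma_d$.

Thus Lemma 6 holds for both $\Sigma_d$ and $\tilde\Sigma_d$.

(i)⇒(iii). Let $\mathcal L$ be the lineality space of $\mathcal K$, and let $\Lambda$ be the orthogonal projection onto $\mathcal L^\perp$, which is a rational matrix. The set $\mathcal K_0=\mathcal K\cap\mathcal L^\perp$ satisfies the assumptions of Lemma 3, and $\lambda\in\mathcal K$ if and only if $\Lambda\lambda\in\mathcal K_0$. Apply Lemmas 3 and 6 to $\mathcal K_0$, and use the terminal weight $H(\Lambda\lambda)$. Theorem 1 then gives (iii).

(iii)⇒(ii) and (iii)⇒(iv) follow from Theorem 1.

(ii)⇒(i) is Lemma 2. If $\mathcal K$ contains no line, Lemma 2 also gives (iv)⇒(i), because the lineality space is then $\{0\}$. ∎

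**Corollary 1.** The following statements hold for $\Sigma_d$, and equally for $\tilde\Sigma_d$.

(i) For $d=1$, no algorithm decides from a rational terminal weight $H$ whether Problem (SLQ) is solvable on all horizons. The same is true for convexity on all horizons. When there is an unsolvable horizon, the first one has no computable upper bound in terms of $H$.

(ii) For $d=1$, the half-line $[\omega,\infty)$ is the solvability region of a rational affine terminal weight if and only if $\omega$ is the supremum of a computable sequence of rationals. In particular, the threshold $\omega$ can be noncomputable.

(iii) For $d=2$, the set of real terminal weights for which the problem is solvable on all horizons is not semialgebraic. So it is not described by any finite system of LMIs or polynomial inequalities, even with auxiliary variables and arbitrary real coefficients.

*Proof:* (i) Given a Turing machine, let $\mathcal V=\mathbb Z_+^e$ if it halts, and $\mathcal V=\emptyset$ otherwise. A program that enumerates $\mathcal V$ can be computed from the machine. Take $\psi=1$. The point $\lambda=0$ is accepted if the machine runs forever, and rejected if it halts. By Lemma 6 and Theorem 1, the weight $H(0)$ gives a problem that is solvable, or convex, on all horizons exactly when the machine runs forever. A computable bound on the first unsolvable horizon would decide this through Theorem 1(iv).

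(ii) The half-line is effectively closed exactly when the rationals below $\omega$ form a c.e. set, so Theorem 3 applies. A noncomputable example is $\omega=\sum_{j\in\mathcal H}4^{-j}$, where $\mathcal H$ is the halting set.

(iii) Let $\mathcal K$ be defined by $\lambda_2\ge(2j+1)\lambda_1-j(j+1)$ for all $j\in\mathbb Z$. It satisfies condition (i) of Theorem 3. Its extreme points $(j,j^2)$ form an infinite discrete set, so it is not semialgebraic. By Theorem 3, $\mathcal K$ is an affine preimage of the set in question, which is therefore not semialgebraic. The last assertion follows from the Tarski–Seidenberg theorem. ∎

**Remark 5.** Replacing the terminal weight $H$ of $\Sigma_d$ by the running cost $l(x,u)=\mathbb E[x_+'Hx_+]-x'Hx$ leaves $J_N(0,u)$ unchanged. So, for one fixed mean-square stable system, it is undecidable whether a rational quadratic supply rate $l$ satisfies

$$\mathbb E\sum_{t=0}^{N-1}l(x_t,u_t)\ge0\qquad\text{for }x_0=0\text{ and all }N,\ u .$$

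The LMI characterization in the stochastic bounded real lemma [13] therefore cannot be extended to this dissipation inequality for general quadratic supply rates.

**Remark 6.** Theorem 3 and Corollary 1 concern exact solvability. For $\Sigma_d$ the solvable instances have no convexity margin that is uniform in $N$, and Theorem 2 still approximates $\varepsilon_\infty$. The system $\tilde\Sigma_d$ is not stabilizable. The dimensions of both systems are large and have not been optimized. Solvability regions that are not closed, or that contain a line, satisfy Lemma 2 but are not fully classified here.

## V. Numerical Example

One product node already gives behavior that no LMI with rational coefficients can describe. Consider the controls $(u_t,v_t)\in\mathbb R^2$, the system

$$\begin{aligned}
x^1_{t+1}&=x^3_t,& x^2_{t+1}&=x^4_t+w_tv_t,\\
x^3_{t+1}&=2x^1_t+w_tu_t,& x^4_{t+1}&=2u_t+w_tx^2_t,
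\end{aligned}$$

and the cost

$$J_N=\mathbb E\Big[\big(x^2_N-\tfrac12x^1_N\big)^2+\big(x^4_N-\tfrac12x^3_N\big)^2-\lambda\sum_{t=0}^{N-1}v_t^2\Big].$$

Put $a_j=2^{-2^j}$, $r_0=1$, $r_{j+1}=r_j(1+a_j^2/4)$ and $p_j=[a_j,r_j]$. Then

$$\min_u\big(p_j(2\xi,2u)+p_j(u,\eta)\big)=p_{j+1}(\xi,\eta).$$

By (9), the solution of (3) is

$$x'P_kx=p_{\lceil k/2\rceil}(x^1,x^2)+p_{\lfloor k/2\rfloor}(x^3,x^4),\qquad
\hat R_k=\operatorname{diag}\Big(\frac{4+a^2_{\lfloor k/2\rfloor}}{r_{\lfloor k/2\rfloor}},\ \frac1{r_{\lceil k/2\rceil}}-\lambda\Big).$$

The row of $\hat S_k$ that belongs to $v$ is zero. By Theorem 1, the horizon $N$ is solvable if and only if $\lambda\le1/r_{\lfloor N/2\rfloor}$.

| $N$ | 1 | 2, 3 | 4, 5 | 6, 7 | 8, 9 |
|---|---|---|---|---|---|
| largest solvable $\lambda$ | 1 | 0.941176 | 0.926697 | 0.925793 | 0.925789 |

The solvability region is therefore $(-\infty,\lambda^*]$, where

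$$\lambda^*=\frac1{f(1/4)}=0.925789\ldots,\qquad f(z)=\prod_{j\ge0}\Big(1+\frac{z^{2^j}}4\Big).$$

The number $\lambda^*$ is transcendental. To see this, we use the following case of Mahler's theorem [21, Ch. 1]. Suppose that $f\in\mathbb Q[[z]]$ converges in the unit disc, is not a rational function, and satisfies $f(z)=h(z)f(z^2)$ with $h\in\mathbb Q[z]$. Then $f(\alpha)$ is transcendental for every algebraic $\alpha$ such that $0<|\alpha|<1$ and $h(\alpha^{2^j})\ne0$ for all $j\ge0$.

Here $h(z)=1+z/4$, so it remains to show that $f$ is not rational. If it were, it would have a zero or a pole at $-4$ or at $16$. Take a zero or pole $z_0$ of least modulus greater than $1$. Both square roots of $z_0$ would then be zeros or poles of $f(z)/f(z^2)=1+z/4$, which is impossible.

## VI. Conclusion

Solvability on all horizons has been studied for time-invariant, homogeneous, discrete-time stochastic LQ problems. For mean-square stable systems, the perturbation method reduces the question to one horizon $N$, up to an error of the sharp order $N^{-2}$. Without perturbation, the nonempty closed solvability regions of rational families that contain no line are exactly the convex, effectively closed sets of that kind. For each number of parameters, one system with a scalar state-dependent noise realizes all of them. So the LMI criterion of the deterministic theory has no exact counterpart in general, and no algorithm can take its place.
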